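# Linear quantum systems with modulated diagonal Hamiltonian and a single fixed dissipative channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncoupled oscillators with constant frequencies and one dissipative channel can generate a pure Gaussian state only if it is a product of one-mode and two-mode states. We ask what changes when the frequencies are modulated periodically, while the oscillators stay uncoupled and the channel stays fixed. Consider the channel that couples all $N$ oscillators equally to a squeezed reservoir. Every pure Gaussian state it generates is equally squeezed, that is, it consists of $N$ identical squeezed modes mixed by an interferometer. If the modulation may include instantaneous phase shifts, we prove that almost every such state with the reservoir's squeezing is generated exactly if and only if $N\notin\{3,5\}$. The proof combines a Lagrangian intersection bound with a monodromy argument. For cluster states with small edge weights on an arbitrary graph, explicit random phase shifts give a mean convergence rate independent of $N$. Without instantaneous shifts, only a null set of states is generated when $N\ge2$. This set still contains the GHZ states of even size and the quad-rail lattice.

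**Keywords:** Linear quantum system, Covariance assignment, Pure Gaussian state, Frequency modulation, Cluster state, Clifford torus.

## 1. Introduction

Covariance assignment asks for a stable stochastic system whose state settles to a prescribed covariance matrix. A quantum instance of this problem is the dissipative generation of pure Gaussian states, such as the cluster states used in continuous-variable quantum computation. Koga and Yamamoto [1] found all time-invariant linear quantum systems that generate a given pure Gaussian state.

Ma, Petersen and Woolley [2] examined a particularly simple class of these systems: $N$ uncoupled oscillators that share one dissipative channel. They showed that any pure Gaussian state generated in this way is a product of one-mode and two-mode states. In particular, no three modes are genuinely entangled.

Multipartite entanglement can be obtained from one channel if further resources are added. One approach couples the oscillators to each other [3, 4, 5]. Zippilli and Vitali [4] showed that a single squeezed reservoir can then generate every equally squeezed state, using a network of couplings designed for that state. A second approach switches between different coupling operators, each of which cools one collective mode [6, 7, 8]. Both the amplitudes and the phases of the couplings are then adjusted to the target, and they change from step to step.

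In this paper, we keep the oscillators uncoupled and the coupling operator fixed, and we vary only the oscillator frequencies. Does the pairwise structure found in [2] survive? We show that it does not. For most of the paper the coupling operator is

$$
\hat L_\alpha=\sqrt{\kappa}\sum_{j=1}^N\big(\hat a_j\cosh\alpha-\hat a_j^*\sinh\alpha\big),\qquad \kappa,\alpha>0. \tag{1}
$$

For $N=2$ this is the operator in [2, Example 2]. It contains no information about the target except the amount of squeezing. When instantaneous phase shifts are allowed, we obtain the following results.

- The channel (1) generates almost every equally squeezed state with parameter $\alpha$ if and only if $N\notin\{3,5\}$ (Theorem 1). For these $N$, the class of states of [4] is reached, up to a null set, with no Hamiltonian couplings at all.
- With $N$ additional oscillators and a different fixed channel, every $N$-mode pure Gaussian state can be approximated (Corollary 1).
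- For cluster states whose absolute edge weights sum to at most $1/2$ at each vertex, the phases are explicit. A random schedule then converges in mean at a rate of at least $\kappa/8$, for every $N$ (Theorem 2).
- The states generated by all choices of a single linear channel form a set of dimension $N(N+3)/2$ (Theorem 3). With constant frequencies the dimension is at most $N+1$.

We also generate multipartite entangled states exactly with bounded frequencies and no instantaneous shifts.

Theorem 1 uses a lower bound of Alston and Amorim [9] on the intersections of real projective space with the Clifford torus. The idea of applying such bounds to the phase scaling of unitary matrices is due to Idel and Wolf [10]. Their problem requires one intersection point. Ours requires $N$ linearly independent points, and we obtain them by proving a general position lemma.

Section 2 collects the background, and Section 3 states the constraints on the system. Section 4 contains the results and their proofs. Section 5 gives two examples with bounded frequencies, and Section 6 lists some remaining questions.

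*Notation.* The symbol $\hat X^*$ denotes the adjoint of an operator, and $\bar A$ the entrywise conjugate of a matrix or vector. The operator norm of a matrix is $\|A\|$. We write $\mathbb T^N=\{\zeta\in\mathbb C^N:|\zeta_j|=1\text{ for all }j\}$ and $\mathbf 1=[1\ \cdots\ 1]^\top$. The set of symmetric unitary $N\times N$ matrices is $\mathcal U_N$. It is a manifold of dimension $N(N+1)/2$, and "almost every" and "null" refer to its volume measure.

## 2. Preliminaries

Let $\hat a_j=(\hat q_j+i\hat p_j)/\sqrt2$, $j=1,\dots,N$, be the annihilation operators of $N$ modes. Let $\hat a$ and $\hat a^{\#}$ be the column vectors with entries $\hat a_j$ and $\hat a_j^*$. A *linear form* is a complex linear combination of these $2N$ operators. The commutator of two linear forms is a scalar, and this bilinear pairing is non-degenerate. A system with Hamiltonian $\hat H$ and one coupling operator $\hat L$ obeys

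$$
\frac{d\hat\rho}{dt}=-i[\hat H,\hat\rho]+\hat L\hat\rho\hat L^*-\tfrac12\big(\hat L^*\hat L\hat\rho+\hat\rho\hat L^*\hat L\big). \tag{2}
$$

All target states in this paper have zero mean. A pure Gaussian state is then determined by its graph matrix $Z=Z^\top$, where $\operatorname{Im}Z>0$ [11]. Phase shifts are easier to follow in terms of

$$
T=(I+iZ)(I-iZ)^{-1},
$$

which ranges over all complex symmetric matrices with $\|T\|<1$. We denote the state by $\psi_T$. It is a product across a partition of the modes exactly when $T$ is block diagonal for that partition. The linear forms that annihilate $\psi_T$, called its nullifiers, make up the space

$$
\Lambda_T=\big\{\xi^\top(\hat a-T\hat a^{\#}):\xi\in\mathbb C^N\big\}.
$$

The pairing $(\hat X,\hat Y)=[\hat X,\hat Y^*]$ is an inner product on $\Lambda_T$. An orthonormal basis $\hat b_1,\dots,\hat b_N$ is a set of annihilation operators with vacuum $\psi_T$. We measure the deviation of a state from $\psi_T$ by the excitation number

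$$
n=\sum_{j=1}^N\langle\hat b_j^*\hat b_j\rangle .
$$

The fidelity with $\psi_T$ is at least $1-n$. By the Cauchy–Schwarz inequality, $n\to0$ also implies that the mean vector and the covariance matrix converge to those of $\psi_T$.

In terms of $T$, the result for constant frequencies reads as follows.

**Lemma 1** ([2, Theorem 1]). The state $\psi_T$ is generated by a system with $\hat H=\sum_j\omega_j\hat a_j^*\hat a_j$, $\omega_j\in\mathbb R$, and one linear coupling operator if and only if $T$ is permutation similar to a direct sum of $2\times2$ blocks with zero diagonal and $1\times1$ blocks, with at most one nonzero $1\times1$ block.

We call $\psi_T$ *equally squeezed with parameter $\alpha$* if $T=(\tanh\alpha)S$ with $S\in\mathcal U_N$, and we then write it as $\psi(S,\alpha)$. Every $S\in\mathcal U_N$ equals $UU^\top$ for some unitary $U$. Hence these are the states obtained by sending $N$ identical squeezed modes through an interferometer.

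**Example 1.** For a real symmetric matrix $B$, put

$$
S_B=(I+iB)(I-iB)^{-1}\in\mathcal U_N .
$$

The state $\psi(S_B,\alpha)$ is produced by the interferometer $U_B=(I+iB)(I+B^2)^{-1/2}$. In this state, $\hat p-B\hat q$ has covariance matrix $\frac12e^{-2\alpha}(I+B^2)$. It is the cluster state with weighted adjacency matrix $B$, in the linear-optics form of [12]. The map $B\mapsto S_B$ is a diffeomorphism onto $\{S\in\mathcal U_N:\det(I+S)\ne0\}$, which is an open dense subset of full measure.

The *Clifford torus* is the set $\{[z]\in\mathbb{CP}^k:|z_0|=\dots=|z_k|\}$.

**Lemma 2** ([9, Theorem 1.1]). Let $\phi$ be a Hamiltonian diffeomorphism of $\mathbb{CP}^k$ with the Fubini–Study form. If $\phi(\mathbb{RP}^k)$ meets the Clifford torus transversely, then it does so in at least $2^{\lceil k/2\rceil}$ points.

Every unitary matrix acts on $\mathbb{CP}^k$ as a Hamiltonian diffeomorphism [10, Proposition 5]. We use only this case.

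## 3. Constraints

We consider systems (2) subject to two constraints.

1. The Hamiltonian is $\hat H(t)=\sum_{j=1}^N\omega_j(t)\hat a_j^*\hat a_j$, where the real frequencies $\omega_j(t)$ have a common period $\tau$.
2. There is a single, time-independent coupling operator $\hat L=\sum_{j=1}^N(u_j\hat a_j+v_j\hat a_j^*)$, with $u_j,v_j\in\mathbb C$.

Thus the constraints of [2] hold at each instant. As in [2], the frequencies may have either sign, and they can be regarded as detunings.

We describe the modulation by the phases $\theta_j(t)=\int_0^t\omega_j$. A *schedule* is a piecewise continuously differentiable map $\theta:[0,\infty)\to\mathbb R^N$ with $\theta(0)=0$ and $\theta(t+\tau)=\theta(t)+\theta(\tau)$. It may have finitely many jumps in each period. A jump is an instantaneous phase shift of the individual oscillators, and it idealizes a short frequency pulse. A *continuous* schedule has no jumps and uses bounded frequencies.

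Put $\zeta_j(t)=e^{i\theta_j(t)}$ and $\hat R(t)=\exp\big(-i\sum_j\theta_j(t)\hat a_j^*\hat a_j\big)$. In the rotating frame, the state $\hat R^*\hat\rho\hat R$ obeys (2) with zero Hamiltonian and coupling operator $\hat L(\zeta(t))$, where

$$
\hat L(\zeta)=\sum_{j=1}^N\big(u_j\bar\zeta_j\hat a_j+v_j\zeta_j\hat a_j^*\big).
$$

This also defines the evolution when $\theta$ has jumps. The modulation cannot change any of the quantities $|u_j|$, $|v_j|$ and $u_jv_j$.

**Definition 1.** A schedule *generates* $\psi_T$ if, for every initial state with finite second moments, the mean vector and the covariance matrix at the times $m\tau$ converge to those of $\psi_T$ as $m\to\infty$. The channel $\hat L$ *generates* $\psi_T$ if some schedule does.

## 4. Characterization

We begin with three lemmas. The first turns the generation problem into a question about the *dark set*

$$
\mathcal D=\{\zeta\in\mathbb T^N:\hat L(\zeta)\in\Lambda_T\}=\{\zeta\in\mathbb T^N: T\operatorname{diag}[u]\bar\zeta+\operatorname{diag}[v]\zeta=0\}. \tag{3}
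$$

It is a time-dependent version of the dark-state condition in [1].

**Lemma 3.** (i) The channel $\hat L$ generates $\psi_T$ if and only if all $u_j\neq0$ and $\mathcal D$ spans $\mathbb C^N$. In that case it suffices to hold $\zeta(t)$ at $N$ linearly independent points of $\mathcal D$ in turn, for arbitrary positive times.

(ii) A continuous schedule generating $\psi_T$ exists if and only if all $u_j\ne0$ and $\mathcal D$ contains a piecewise continuously differentiable path that starts at $\mathbf 1$ and spans $\mathbb C^N$.

*Proof.* We work in the rotating frame and write $\hat L_t=\hat L(\zeta(t))$. For a linear form $\hat X$, the Heisenberg generator $\mathcal L_t$ satisfies

$$
\mathcal L_t\hat X=\tfrac12[\hat L_t^*,\hat X]\hat L_t+\tfrac12[\hat X,\hat L_t]\hat L_t^*,
$$

$$
\mathcal L_t(\hat X^*\hat X)=(\mathcal L_t\hat X)^*\hat X+\hat X^*\mathcal L_t\hat X+\big|[\hat X,\hat L_t]\big|^2 .
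$$

Let $\langle\cdot\rangle_t$ denote expectation at time $t$. If the linear forms $\hat X_t$ solve $d\hat X_t/dt=-\mathcal L_t\hat X_t$, then

$$
\frac{d}{dt}\langle\hat X_t\rangle_t=0,\qquad \frac{d}{dt}\langle\hat X_t^*\hat X_t\rangle_t=\big|[\hat X_t,\hat L_t]\big|^2 . \tag{4}
$$

For $\zeta\in\mathcal D$ we have $\hat L(\zeta)=(\operatorname{diag}[u]\bar\zeta)^\top(\hat a-T\hat a^{\#})$. A family of such operators therefore spans $\Lambda_T$ exactly when all $u_j\ne0$ and the vectors $\zeta$ span $\mathbb C^N$.

*Necessity.* Suppose that a schedule generates $\psi_T$. The one-period map on moments is continuous, so it fixes the moments of $\psi_T$. Start the system in $\psi_T$. Its state at time $m\tau$ is then pure and Gaussian.

Propagate the nullifiers of this final state backwards by $d\hat X_t/dt=-\mathcal L_t\hat X_t$. This gives an $N$-dimensional space $\Lambda(t)$ for each $t\in[0,m\tau]$. By (4), $\langle\hat X_t^*\hat X_t\rangle_t$ is non-decreasing. It is also non-negative and vanishes at $m\tau$, so it vanishes throughout. Hence $\Lambda(t)$ annihilates the state at time $t$, and it commutes with $\hat L_t$ for almost every $t$.

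Linear forms that annihilate a common state commute with each other. By non-degeneracy of the commutator, $\Lambda(t)$ is therefore its own commutant, and so $\hat L_t\in\Lambda(t)$. It follows that $d\hat X_t/dt\in\Lambda(t)$, so that $\Lambda(t)=\Lambda(0)=\Lambda_T$. Since $m$ is arbitrary and $\mathcal D$ is closed, $\zeta(t)\in\mathcal D$ at every point of continuity.

Suppose that the corresponding operators $\hat L_t$ do not span $\Lambda_T$. Then some nonzero $\hat X\in\Lambda_T$ is orthogonal to all of them, and $\mathcal L_t\hat X=0$. Thus $\langle\hat X\rangle_t$ is conserved, and a suitably displaced initial state has a mean vector that does not tend to zero. Changing frame preserves the length of the mean vector, so this contradicts Definition 1. This proves necessity in both (i) and (ii).

*Sufficiency.* In case (i), visit the $N$ points in turn, and set $\theta=0$ at the instants $m\tau$. In case (ii), follow the path to its end and back. In both cases the two frames agree at the times $m\tau$. Apart from isolated instants, the operators $\hat L_t$ lie in $\Lambda_T$, and they span it during each period.

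The equation for $\hat X_t$ now preserves $\Lambda_T$. On this space it reads

$$
\frac{d\hat X_t}{dt}=\tfrac12(\hat X_t,\hat L_t)\hat L_t,\qquad\text{so that}\qquad \frac{d}{dt}\|\hat X_t\|^2=\big|(\hat X_t,\hat L_t)\big|^2 . \tag{5}
$$

Let $M$ be the map $\hat X_\tau\mapsto\hat X_0$. Then $\|M\hat X\|\le\|\hat X\|$. Equality forces $\hat X_t$ to be constant and orthogonal to almost every $\hat L_t$, which gives $\hat X=0$. Hence $\|M\|<1$. By (4),

$$
\langle\hat X^*\hat X\rangle_{m\tau}=\big\langle(M^m\hat X)^*(M^m\hat X)\big\rangle_0\qquad\text{for }\hat X\in\Lambda_T .
$$

Therefore the excitation number tends to zero exponentially. ∎

For the channel $\hat L_\alpha$ and $T=(\tanh\alpha)S$, the dark set (3) becomes

$$
\mathcal D(S)=\{\zeta\in\mathbb T^N:S\bar\zeta=\zeta\}. \tag{6}
$$

The equation $S_B\bar\zeta=\zeta$ holds exactly when $\zeta=(I+iB)x$ with $x$ real. The pairs $\pm\zeta\in\mathcal D(S_B)$ thus correspond to the solutions $[x]\in\mathbb{RP}^{N-1}$ of

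$$
x_1^2+(Bx)_1^2=x_2^2+(Bx)_2^2=\dots=x_N^2+(Bx)_N^2, \tag{7}
$$

and this correspondence preserves linear independence. We first study (7) over the complex numbers.

**Definition 2.** A complex symmetric matrix $B$ is *regular* if (7) has exactly $2^{N-1}$ distinct solutions in $\mathbb{CP}^{N-1}$ and any $N$ of them are linearly independent.

By Bézout's theorem, all the solutions are then simple, meaning that the Jacobian of (7) is non-singular at each of them. The next proof uses the classical method of deducing general position from monodromy [13, Chapter III].

**Lemma 4.** For each $N\ge2$ there is a nonzero polynomial $\Delta_N$ on the symmetric $N\times N$ matrices such that $B$ is regular whenever $\Delta_N(B)\ne0$.

*Proof.* The regular matrices form a constructible set, by Chevalley's theorem. This set is also open in the Euclidean topology, by the implicit function theorem and the compactness of $\mathbb{CP}^{N-1}$. A constructible set with non-empty interior contains the complement of a hypersurface. It is therefore enough to find one regular matrix, and we find one of rank one.

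*Step 1: an auxiliary curve.* Consider vectors $c\in\mathbb C^N$ for which the numbers $c_j^2$ are distinct and nonzero, and

$$
\sum_j\sigma_jc_j\ne0,\qquad\sum_j\sigma_jc_j^{-2}\ne0\qquad\text{for all }\sigma\in\{\pm1\}^N. \tag{8}
$$

Define

$$
\Gamma_c=\{(x,r)\in\mathbb C^N\times\mathbb C: x_j^2+c_j^2=r\text{ for all }j\},\qquad f(x,r)=c^\top x .
$$

At most one $x_j$ vanishes at any point of $\Gamma_c$, so the curve is smooth. A local coordinate is $r$ where no $x_j$ vanishes, and $x_j$ where $x_j=0$. A small loop of $r$ around $c_j^2$ changes the sign of $x_j$ alone, so $\Gamma_c$ is connected.

For large $|r|$ we have $x=r^{1/2}(\sigma+O(1/r))$ with $\sigma\in\{\pm1\}^N$. The curve is thus compactified by $2^{N-1}$ points, one for each pair $\pm\sigma$, with local coordinate $r^{-1/2}$. By (8), $f$ has a simple pole at each of these points. Hence $f$ is a branched covering of the Riemann sphere of degree $2^{N-1}$, unbranched over $\infty$.

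*Step 2: for generic $c$, the critical points of $f$ are non-degenerate.* Where $x_j=0$, we have $df=c_j\,dx_j\ne0$. Elsewhere $df/dr=g/2$, with $g=\sum_jc_j/x_j$. Regard $g$ locally as a function of $(c,r)$. Using $\partial x_j/\partial c_j=-c_j/x_j$, we obtain

$$
\frac{\partial g}{\partial c_j}=\frac{r}{x_j^3},\qquad \frac{\partial g}{\partial r}=-\frac12\sum_j\frac{c_j}{x_j^3}.
$$

The first expression is nonzero if $r\ne0$. If $r=0$, then $x_j=i\sigma_jc_j$ for some signs $\sigma_j$, and the second expression is nonzero by (8). Thus $\{g=0\}$ is a smooth variety of dimension $N$.

Apply generic smoothness to the projection of this variety onto $c$. There is an open ball of vectors $c$ on which $\partial g/\partial r\ne0$ at every critical point of $f$, and on which the critical points are given by finitely many distinct holomorphic functions of $c$.

*Step 3: for generic $c$, the critical values are distinct.* Since $df/dr=0$ at a critical point, the derivative of its critical value with respect to $c_j$ is $x_j-c_j^2/x_j$. Suppose that two distinct critical points $(x,r)$ and $(x',r')$ have the same value throughout the ball. Equating derivatives gives, for each $j$,

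$$
x_j'=x_j\qquad\text{or}\qquad x_jx_j'=-c_j^2 .
$$

If $r\ne r'$, the second alternative holds for every $j$. Squaring it gives $rr'=(r+r')c_j^2$ for every $j$. Since $c_1^2\ne c_2^2$, we get $r=r'=0$, a contradiction.

If $r=r'$, then $x_j'=\pm x_j$, and $x_j'\ne x_j$ requires $r=2c_j^2$. So $x$ and $x'$ differ in exactly one coordinate $j$. The two critical values then differ by $2c_jx_j\ne0$, which is again a contradiction.

We may therefore fix $c$ in the ball so that all critical values are distinct.

*Step 4: monodromy.* By Steps 2 and 3, the monodromy group of $f$ is generated by transpositions. It is transitive because $\Gamma_c$ is connected. Hence it is the full symmetric group on the $2^{N-1}$ sheets.

For large $|w|$, the points of $f^{-1}(w)$ are projectively close to the sign vectors $\sigma$, which span $\mathbb C^N$. So the determinant of the vectors $x$ on some $N$ sheets is a nonzero holomorphic germ in $w$. Analytic continuation carries these sheets to any other $N$ sheets. Thus none of these determinants vanishes identically, and there is a non-critical value $w\ne0$ at which all of them are nonzero.

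Put $B=cc^\top/w$. A solution of (7) with $c^\top x=0$ would be proportional to a sign vector, which (8) excludes. Every solution can thus be scaled uniquely so that $c^\top x=w$, and then $Bx=c$. The solutions of (7) are therefore exactly the points of $f^{-1}(w)$, and $B$ is regular. ∎

**Lemma 5.** For $N=3$ and for $N=5$, there is a non-empty open set of real symmetric matrices $B$ for which (7) has exactly $N-1$ solutions in $\mathbb{RP}^{N-1}$.

*Proof.* By compactness and the implicit function theorem, it suffices to give one matrix with exactly $N-1$ real solutions, all of them simple. We scale a real solution so that the common value in (7) is $1$. Each projective solution then appears twice.

For $N=3$, let $B_{12}=B_{23}=1/\sqrt2$, with all other entries on or above the diagonal equal to zero. The equations are

$$
x_1^2+\tfrac12x_2^2=1,\qquad x_2^2+\tfrac12(x_1+x_3)^2=1,\qquad x_3^2+\tfrac12x_2^2=1 .
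$$

Hence $x_3=\pm x_1$. If $x_3=x_1$, the first two equations are inconsistent. So $x_3=-x_1$, $x_2^2=1$ and $x_1^2=1/2$, which gives two projective solutions. At these points the linearized second equation gives $\delta x_2=0$, and the other two give $\delta x_1=\delta x_3=0$.

For $N=5$, let

$$
B_{13}=1,\qquad B_{14}=B_{15}=\tfrac12,\qquad B_{24}=-B_{25}=1/\sqrt2,
$$

with all other entries on or above the diagonal equal to zero. Write $x_4=y+z$ and $x_5=y-z$. After taking linear combinations, the five equations become

$$
y(2x_3+y)=0,\qquad x_1^2+x_3^2=1,\qquad x_1^2+4y^2=2,
$$

$$
x_2^2+2z^2=1,\qquad x_1x_2+2\sqrt2\,yz=0 .
$$

The second and third equations exclude $y=0$. Hence

$$
x_3=-\tfrac y2,\qquad y^2=\tfrac4{15},\qquad x_1^2=\tfrac{14}{15},\qquad z^2=\tfrac7{30},\qquad x_2=-\frac{2\sqrt2\,yz}{x_1}.
$$

The signs of $y$, $x_1$ and $z$ are free, which gives four projective solutions. The first three linearized equations give $\delta y=\delta x_1=\delta x_3=0$. The last two have Jacobian determinant $4\sqrt2\,y/x_2\neq0$ with respect to $(x_2,z)$. So all four solutions are simple. ∎

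We can now state the main result.

**Theorem 1.** Consider $N$ oscillators subject to constraints 1 and 2, with the channel $\hat L_\alpha$ of (1).

(i) Every pure Gaussian state that is generated has the form $\psi(S,\alpha)$ with $S\in\mathcal U_N$.

(ii) If $N\notin\{3,5\}$, then $\psi(S,\alpha)$ is generated for every $S$ in an open dense subset of $\mathcal U_N$ of full measure. A schedule that jumps between $N$ phase vectors suffices. Neither this subset nor the phase vectors depend on $\alpha$ or $\kappa$.

(iii) If $N\in\{3,5\}$, there is a non-empty open set of $S\in\mathcal U_N$ for which no schedule generates $\psi(S,\alpha)$.

(iv) If $N\ge2$, the matrices $S$ for which a continuous schedule generates $\psi(S,\alpha)$, even up to local phase shifts, form a null set.

*Proof.* (i) Suppose that $\psi_T$ is generated, and put $S=T/\tanh\alpha$. Each $\zeta$ in the set (6) satisfies $S\bar S\zeta=S\bar\zeta=\zeta$. These vectors span $\mathbb C^N$ by Lemma 3, so $S\bar S=I$. Since $S$ is symmetric, it is unitary.

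(ii) For $N=1$, the set $\mathcal D(S)$ consists of the two square roots of $S$, and Lemma 3 applies. Let $N\ge2$. The polynomial $\Delta_N$ does not vanish identically on the real symmetric matrices. Hence the matrices $S_B$ with $B$ real and $\Delta_N(B)\ne0$ form an open dense subset of $\mathcal U_N$ of full measure.

Fix such a $B$. The unitary matrix $U_B$ maps $\mathbb{RP}^{N-1}$ onto $\{[(I+iB)x]:[x]\in\mathbb{RP}^{N-1}\}$. In this parametrization, the $N-1$ equations defining the Clifford torus restrict to (7). All solutions of (7) are simple by Lemma 4, so the intersection is transverse. By Lemma 2, the number of real solutions is at least

$$
2^{\lceil(N-1)/2\rceil}=2^{\lfloor N/2\rfloor}.
$$

This is at least $N$ whenever $N\notin\{3,5\}$. By Lemma 4, any $N$ solutions are linearly independent. Thus $\mathcal D(S_B)$ spans $\mathbb C^N$, and Lemma 3 applies. The set (6) involves neither $\alpha$ nor $\kappa$.

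(iii) For the matrices $B$ of Lemma 5, the span of $\mathcal D(S_B)$ has dimension at most $N-1$. By Lemma 3, $\psi(S_B,\alpha)$ is not generated.

(iv) If $\Delta_N(B)\ne0$, then $\mathcal D(S_B)$ is finite. A local phase shift replaces $S$ by $PSP$, with $P$ diagonal and unitary, and it replaces $\mathcal D(S)$ by $P\mathcal D(S)$. A path in a finite set is constant, so it cannot span $\mathbb C^N$. The claim follows from Lemma 3(ii). ∎

**Remark 1.** Each jump can be replaced by a pulse with frequencies bounded by $\Omega$ and duration $O(1/\Omega)$. If the channel is switched off during the pulses, the generation remains exact. If it stays on, the one-period map on moments changes by $O(1/\Omega)$. The unperturbed map is exponentially stable. So for a fixed schedule and large $\Omega$, the system remains stable and its limiting covariance matrix has error $O(1/\Omega)$.

The restriction to equal squeezing can be removed at the price of an approximation and $N$ further oscillators.

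**Corollary 1.** Let $\psi_{T_0}$ be any $N$-mode pure Gaussian state. Let $0<\delta<1-\|T_0\|$ and $0<\varepsilon<\delta/4$. On $2N$ oscillators, and with jumps allowed, the channel

$$
\hat L=\sum_{j=1}^N(\hat a_j-\hat a_j^*)+\sum_{j=N+1}^{2N}(\varepsilon^{-1}\hat a_j-\varepsilon\hat a_j^*)
$$

generates a pure state $\psi_T$ with $\|T-\operatorname{diag}[T_0,0]\|<\delta$.

*Proof.* Take a Takagi factorization $T_0=U\Sigma U^\top$, and put $C=(I-\Sigma^2)^{1/2}$. Then

$$
S_0=\begin{bmatrix}T_0&UC\\ CU^\top&-\Sigma\end{bmatrix}\in\mathcal U_{2N}.
$$

Since $2N$ is even, the proof of Theorem 1(ii) gives $S\in\mathcal U_{2N}$ such that $\|S-S_0\|<\delta/2$ and $\mathcal D(S)$ spans $\mathbb C^{2N}$. Put $D=\operatorname{diag}[I_N,\varepsilon I_N]$ and $T=DSD$. Then

$$
\|T-\operatorname{diag}[T_0,0]\|<\delta/2+\varepsilon+\varepsilon^2<\delta,
$$

and in particular $\|T\|<1$. The dark set (3) for $T$ and $\hat L$ equals $\mathcal D(S)$, so Lemma 3 applies. ∎

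Theorem 1 provides neither a formula for the phases nor a convergence rate. The next theorem provides both when the edge weights are small. It holds for every $N$ and does not use Lemma 2.

**Theorem 2.** Let $B$ be real and symmetric, with $\sum_k|B_{jk}|\le1/2$ for every $j$. For each $\sigma\in\{\pm1\}^N$, the iteration

$$
x_j\longmapsto\sigma_j\sqrt{1-(Bx)_j^2},\qquad j=1,\dots,N, \tag{9}
$$

converges on $[-1,1]^N$ to a unique fixed point $x^\sigma$. The vectors $\zeta^\sigma=(I+iB)x^\sigma$ lie in $\mathcal D(S_B)$ and span $\mathbb C^N$. Hence $\hat L_\alpha$ generates $\psi(S_B,\alpha)$.

Suppose further that $\zeta(t)=\zeta^\sigma$, with $\sigma$ drawn independently and uniformly on successive intervals of length $1/(\kappa N)$. At the ends of these intervals, the excitation number in the rotating frame satisfies

$$
\mathbb E\,n(t)\le e^{-\kappa t/8}\,n(0). \tag{10}
$$

*Proof.* On $[-1,1]^N$ we have $|(Bx)_j|\le1/2$. The function $\sqrt{1-y^2}$ has Lipschitz constant $1/\sqrt3$ on $[-1/2,1/2]$. So (9) is a contraction in the maximum norm, with constant $1/(2\sqrt3)$. Its fixed point satisfies $x_j^2+(Bx)_j^2=1$, and therefore $\zeta^\sigma\in\mathcal D(S_B)$.

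For uniformly distributed $\sigma$, let $F_{jk}=\mathbb E[x_j^\sigma\sigma_k]$. Then $F_{jj}=\mathbb E|x_j^\sigma|\ge\sqrt3/2$. To bound the other entries, let $A_{jk}=|B_{jk}|/\sqrt3$. This matrix is symmetric, so its row sums give $\|A\|\le1/(2\sqrt3)$.

Suppose that $\sigma$ and $\sigma'$ differ only in position $k$, and put $d_j=|x_j^\sigma-x_j^{\sigma'}|$. With $e_k$ the $k$th unit vector, (9) gives $d\le2e_k+Ad$ entrywise. Hence $d\le2\sum_{m\ge0}A^me_k$, and so

$$
|F_{jk}|\le\Big(\sum_{m\ge1}A^m\Big)_{jk}\qquad\text{for }j\ne k .
$$

The smallest singular value of $F$ is therefore at least

$$
\frac{\sqrt3}{2}-\frac1{2\sqrt3-1}>\frac1{\sqrt5}.
$$

The random variables $\sigma_k$ are orthonormal. By Bessel's inequality, $\mathbb E|\eta^\top x^\sigma|^2\ge\|F^\top\eta\|^2\ge\|\eta\|^2/5$ for all $\eta\in\mathbb C^N$. Take $\eta=(I+iB)\xi$, for which $\|\eta\|\ge\|\xi\|$. We obtain

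$$
\mathbb E|\xi^\top\zeta^\sigma|^2\ge\tfrac15\|\xi\|^2\qquad\text{for all }\xi\in\mathbb C^N. \tag{11}
$$

In particular, the vectors $\zeta^\sigma$ span $\mathbb C^N$, and Lemma 3 applies.

For $T=(\tanh\alpha)S_B$, the map $\xi\mapsto(\cosh\alpha)\,\xi^\top(\hat a-T\hat a^{\#})$ is an isometry from $\mathbb C^N$ onto $\Lambda_T$. It sends $\sqrt\kappa\,\bar\zeta^\sigma$ to $\hat L_\alpha(\zeta^\sigma)$, so $\|\hat L_\alpha(\zeta^\sigma)\|^2=\kappa N$. Let $P_\sigma$ be the orthogonal projection onto $\hat L_\alpha(\zeta^\sigma)$. By (11), $\mathbb EP_\sigma\ge I/(5N)$.

By (5), the propagator over one interval is $M_\sigma=I-(1-e^{-1/2})P_\sigma$. Let $W\ge0$ be the operator on $\Lambda_T$ that represents the form $\hat X\mapsto\langle\hat X^*\hat X\rangle$, so that $n=\operatorname{tr}W$. By (4), one interval replaces $W$ by $M_\sigma WM_\sigma$. Conditional on the past,

$$
\mathbb E\operatorname{tr}(M_\sigma WM_\sigma)=\operatorname{tr}\big(W\,\mathbb EM_\sigma^2\big)\le\Big(1-\frac{1-e^{-1}}{5N}\Big)\operatorname{tr}W\le e^{-1/(8N)}\operatorname{tr}W .
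$$

There are $\kappa Nt$ intervals up to time $t$, and (10) follows. ∎

**Remark 2.** A final jump to $\theta=0$ transfers the bound (10) to the original frame. The rate is within a factor of $8$ of the best possible for modulations that stay in the dark set. Indeed, (5) shows that the propagator on $\Lambda_T$ always has $|\det|^2=e^{-\kappa Nt}$. If $W$ is initially a multiple of the identity, the arithmetic–geometric mean inequality gives $n(t)\ge e^{-\kappa t}n(0)$.

Finally, we allow an arbitrary fixed channel.

**Theorem 3.** Let $\mathcal G_N$ be the set of matrices $T$ for which $\psi_T$ is generated, with jumps allowed, by some system subject to constraints 1 and 2. Every $T\in\mathcal G_N$ is permutation similar to a direct sum of a zero block, possibly empty, and blocks $DSD$. Here $D$ is positive diagonal, and

$$
S=S^\top,\qquad SJ\bar S=J \tag{12}
$$

for some diagonal matrix $J$ with entries $\pm1$. The set $\mathcal G_N$ is semialgebraic of dimension $N(N+3)/2$.

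*Proof.* By Lemma 3, all $u_j\ne0$ and $\mathcal D$ spans $\mathbb C^N$. If $v_j=0$, then (3) shows that row $j$ of $T$ is zero, and hence so is column $j$. We remove these modes and assume that all $v_j\ne0$.

Write $-u_jv_j=m_j^2e^{i\varphi_j}$ with $m_j>0$. Put $\Phi=\operatorname{diag}[e^{i\varphi_j}]$ and $D=\operatorname{diag}[m_j/u_j]$, and define $S$ by $T=DSD$. With $z_j=m_j\zeta_j$, equation (3) becomes $S\bar z=\Phi z$. Conjugating gives $\bar z=\Phi\bar Sz$. Since these vectors $z$ span, we get $S\Phi\bar S=\Phi$.

The conjugate transpose of this identity is $S\bar\Phi\bar S=\bar\Phi$. Multiplying the first identity by the inverse of the second gives $S\Phi^2S^{-1}=\Phi^2$. So $S$ is block diagonal with respect to the eigenspaces of $\Phi^2$. On each block, $\Phi$ is a scalar multiple of some $J$, which gives (12). The phases of $D$ can be absorbed into $S$ without affecting (12).

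The set $\mathcal G_N$ is semialgebraic by Lemma 3 and the Tarski–Seidenberg theorem. A tangent vector $E$ to the set (12) is symmetric and satisfies $EJ\bar S+SJ\bar E=0$. If $iE$ satisfies this equation too, then $E=0$. For a block of size $k$, the set (12) therefore has real dimension at most $k(k+1)/2$, and $D$ adds $k$ parameters. Summing over the blocks gives $\dim\mathcal G_N\le N(N+3)/2$.

Conversely, let $D=\operatorname{diag}[d_j]$ with $0<d_j<1$, and let $B$ be as in Theorem 2. For $T=DS_BD$ and $\hat L=\sum_j(d_j^{-1}\hat a_j-d_j\hat a_j^*)$, the dark set is $\mathcal D(S_B)$. So $T\in\mathcal G_N$. At $D=I/2$ and $B=0$, the differential of $(D,B)\mapsto DS_BD$ is $\delta D+\frac i2\delta B$, which is injective. Hence $\dim\mathcal G_N\ge N(N+3)/2$. ∎

The set of all pure Gaussian states has dimension $N(N+1)$. For $N\ge2$, a generic pure Gaussian state is therefore not generated exactly by any $N$-oscillator system of this type.

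## 5. Examples

By Theorem 1(iv), continuous schedules generate few states. The following two families are among them. In both examples the channel is $\hat L_\alpha$, it is never switched off, and the frequencies take values in $\{0,\pm\Omega\}$ for an arbitrary $\Omega>0$.

**Example 2.** The continuous-variable GHZ state [14] is $\psi(S,\alpha)$ with

$$
S=\tfrac2N\mathbf 1\mathbf 1^\top-I .
$$

All off-diagonal entries of $S$ are nonzero, so this state is entangled across every bipartition. A vector $\zeta\in\mathbb T^N$ lies in $\mathcal D(S)$ exactly when its entries have equal real parts and their imaginary parts sum to zero.

Let $N$ be even, and let $k\in\{\pm1\}^N$ satisfy $\mathbf 1^\top k=0$. The frequencies $\omega=\Omega k$ give

$$
\zeta(t)=\mathbf 1\cos\Omega t+ik\sin\Omega t\in\mathcal D(S),
$$

and this path returns to $\mathbf 1$ after a time $2\pi/\Omega$. The vectors $k$ span $\mathbf 1^\perp$, because their differences include every $2(e_j-e_l)$. Choose $N-1$ linearly independent ones and use them in turn. By Lemma 3(ii), the GHZ state is generated exactly.

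For $N=4$, the schedule cycles through the frequency vectors

$$
\Omega\,(1,1,-1,-1),\qquad\Omega\,(1,-1,1,-1),\qquad\Omega\,(1,-1,-1,1).
$$

For $N=2$ no switching is needed, and we recover the system of [2, Example 2].

If $N\ge3$ is odd, the imaginary parts of $\zeta\in\mathcal D(S)$ have equal moduli and sum to zero, so they vanish. Then $\mathcal D(S)=\{\pm\mathbf 1\}$, and $\hat L_\alpha$ does not generate the state under any schedule. The same is true of $\operatorname{diag}[S,1]$. Hence, for every $N\ge3$, some equally squeezed states with parameter $\alpha$ are not generated by $\hat L_\alpha$.

**Example 3.** Take a 3-edge-connected, 4-regular bipartite graph, with its vertices coloured black and white. Place one oscillator on each half-edge. Let $\Pi$ be the permutation matrix that exchanges the two halves of every edge. Let $O$ act on the four half-edges at each vertex by the symmetric orthogonal matrix $\frac12\mathbf 1\mathbf 1^\top-I_4$. Put

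$$
S=O\,\Pi\,O .
$$

The state $\psi(S,\alpha)$ is formed by placing a two-mode squeezed pair on each edge and applying a balanced four-port splitter at each vertex.

For a square lattice on a torus with even side lengths, this is the quad-rail lattice, a resource for universal measurement-based quantum computation [15, 16]. The identification holds up to local phase shifts and relabelling within each vertex. Indeed, the usual splitter is obtained from ours by negating one column and applying a signed permutation to the rows. Negating the columns along a perfect matching leaves $\Pi$ unchanged.

For a cycle $C$ of the graph, let $f_C$ be the indicator vector of its half-edges. Let $g_C$ be the same vector with the sign reversed at white vertices. Then $\Pi f_C=f_C$ and $\Pi g_C=-g_C$.

At each vertex of $C$, the matrix $O$ maps the indicator of two half-edges to the indicator of the other two. Thus $k_C=Og_C$ has entries in $\{0,\pm1\}$, and $h_C=Of_C$ is the indicator of its support. Moreover,

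$$
S\mathbf 1=\mathbf 1,\qquad Sh_C=h_C,\qquad Sk_C=-k_C .
$$

The frequencies $\omega=\Omega k_C$ therefore give the closed path

$$
\zeta(t)=\mathbf 1-h_C+h_C\cos\Omega t+ik_C\sin\Omega t\in\mathcal D(S),
$$

whose span contains $h_C$ and $k_C$.

It remains to check that these vectors span $\mathbb C^N$. By 3-edge-connectivity, the ends of any edge $e$ are joined by two edge-disjoint paths $P$ and $Q$ that avoid $e$. In terms of indicator vectors of edge sets,

$$
2e=(P+e)+(Q+e)-(P+Q).
$$

Each bracket is a sum of cycles. Hence the $f_C$ span the $+1$ eigenspace of $\Pi$, and the $g_C$ span the $-1$ eigenspace. By Lemma 3(ii), running through a spanning family of cycles generates $\psi(S,\alpha)$ exactly. On the square lattice, the boundaries of single squares and of pairs of adjacent squares suffice.

## 6. Conclusion

The restriction to pairwise entanglement in [2] depends on the frequencies being constant. When instantaneous local phase shifts are allowed, one fixed and uniform channel generates almost every equally squeezed state with its squeezing parameter, except precisely when $N=3$ or $N=5$. With bounded frequencies, the same channel still generates the GHZ states of even size and the quad-rail lattice exactly.

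Several questions remain. Outside the range of Theorem 2, we have no efficient general method for finding the phases and no uniform bound on the convergence rate. Lemma 3(ii) gives a criterion for generation by a continuous schedule, but we do not have an explicit list of the states that satisfy it. Finally, we have not included thermal noise. Lemma 3 leaves the holding times free, and it would be useful to choose them to minimize its effect.
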